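# Two Attention Heads Remove the Logarithm from the Width of Shallow Networks with Channel Attention on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's two-layer network with channel attention has i.i.d. uniform first-layer directions on $\mathbb S^{d-1}$. One attention vector, shared by all neurons, selects the harmonic degrees. We ask what is gained by dividing the neurons among several attention vectors, or heads, while the infinite-width kernel $K$ stays the same.

Fix $d\ge3$, let $N$ be the dimension of the polynomials of degree at most $\ell\to\infty$, and let $\lambda$ be the largest constant such that the kernel at width $m$ dominates $\lambda K$. With one head, $\lambda\to0$ whenever $m\ll N\log N$. With $H$ heads on interleaved degrees we prove
$$\lambda\ge\big(\sqrt{1-1/H}-\sqrt{N/m}\big)_+^2-o(1),$$
and $\lambda\to1-1/H$ throughout the range $N\ll m\ll N\log N$. Thus two heads need only $(2+\varepsilon)N$ random neurons.

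We also treat arbitrary sets of channels. Sparse sets obey the Bai–Yin law. For a band of consecutive degrees, linear width stops being sufficient at bandwidth $\ell/(\log\ell)^{2/(d-2)}$. The main tool is a new lower bound for the smallest eigenvalue of a sample covariance matrix, in which the dimension and the heaviness of the marginals enter the sample size additively instead of multiplicatively.

## 1 Introduction

A network with a frozen random first layer is analyzed by comparing its kernel $\hat K$ with the infinite-width kernel $K$. The inequality $\hat K\succeq\lambda K$ controls both the size of the output weights and the speed of gradient descent (GD). For a kernel of rank $N$ on the sphere, matrix concentration gives this inequality at width $m\asymp N\log N$. Bounds of this form appear for random Gegenbauer features [4], for random sampling of spherical polynomials [5], and in Yang's analysis of channel attention [1]. The logarithm has a real cause, the coupon collector effect [6]: independent points leave holes, and a polynomial can hide in a hole.

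The activation in [1] is a weighted sum of Gegenbauer polynomials, one channel per degree, and the attention weights switch channels on and off. That paper studies constant degrees, with a single attention vector for all neurons. Related networks are studied in [2, 3]. The architecture raises a question that we have not found in the literature.

*Does the number of random neurons needed per harmonic depend on which channels are switched on? In particular, does it help to give different neurons different channels?*

We answer both parts affirmatively, in every fixed dimension $d\ge3$ as the degree grows. Give half of the neurons the degrees congruent to $0,1$ modulo $4$, and give the other half the remaining degrees. The kernel $K$ is unchanged and the directions are still i.i.d. uniform. Yet the required width falls from order $N\log N$ to $(2+\varepsilon)N$. A larger constant number of heads brings it to $(1+\varepsilon)N$, and fewer than $N$ neurons never suffice.

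**Why a Second Head Helps.** A function concentrated on a very small set must spread its energy almost evenly over neighboring degrees of the same parity. Suppose a head contains only a fraction $\rho$ of each run of such degrees. Then its functions keep about $1-\rho$ of their energy outside every small set, so none of them can hide in a hole. The harder step is to show that small sets are the only obstruction besides the dimension count. We prove this for arbitrary bounded isotropic random vectors.

Section 2 defines the network and Section 3 describes its training. Section 4 states the results and compares them with earlier work. Section 5 presents the two key theorems behind them. All proofs are in the appendix.

**Notations.** The dimension $d\ge3$ is fixed. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$. The uniform probability measure on $\mathbb S^{d-1}$ is $\mu$. The symbol $\|\cdot\|$ denotes the $L^2(\mu)$ norm, the Euclidean norm or the operator norm. We write $\preceq$ for the semidefinite order, $x_+=\max(x,0)$, and $a\ll b$ for $a/b\to0$. A term $o_P(1)$ tends to zero in probability.

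## 2 Problem Setup

### 2.1 Two-Layer Network with Several Attention Heads

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ and $N_j$ its dimension. Let $P_j=P_j^{(d)}$ be the Gegenbauer polynomial with $P_j(1)=1$. For a finite nonempty set $A$ of degrees, put
$$\mathcal H_A=\bigoplus_{j\in A}\mathcal H_j,\qquad N(A)=\dim\mathcal H_A .$$
Let $\Pi_A$ be the orthogonal projection onto $\mathcal H_A$. Let $Y_A(x)\in\mathbb R^{N(A)}$ list the values at $x$ of an orthonormal basis of harmonics.

Fix disjoint sets $A_1,\dots,A_H$ with union $A$, and nonzero attention weights $\tau_j$ for $j\in A$. The network with $H$ heads and total width $m$, a multiple of $H$, is
$$f(a,x)=\sqrt{\frac Hm}\sum_{h=1}^H\sum_{r=1}^{m/H}a_{h,r}\,\sigma_h(x,q_{h,r}),\qquad \sigma_h(x,q)=\sum_{j\in A_h}\tau_jP_j(\langle x,q\rangle).\tag{1}$$
The directions $q_{h,r}$ are i.i.d. with law $\mu$, and the channel sets do not depend on them. For $H=1$ this is the network of [1] after channel selection. Its empirical and population kernels are
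$$\hat K(x,x')=\frac Hm\sum_{h,r}\sigma_h(x,q_{h,r})\sigma_h(x',q_{h,r}),\qquad K(x,x')=\sum_{j\in A}\frac{\tau_j^2}{N_j}P_j(\langle x,x'\rangle).$$
The kernel $K=\mathbb E\hat K$ does not depend on how $A$ is divided among the heads.

### 2.2 The Stability Constant and the Density of a Channel Set

For a finite set $Q$ of points, put
$$\|f\|_Q^2=\frac1{|Q|}\sum_{q\in Q}f(q)^2,\qquad \Sigma(A,Q)=\frac1{|Q|}\sum_{q\in Q}Y_A(q)Y_A(q)^\top.$$
When $Q$ consists of $m$ i.i.d. uniform points, define
$$\lambda(A,m)=\lambda_{\min}(\Sigma(A,Q))=\min\{\|f\|_Q^2: f\in\mathcal H_A,\ \|f\|=1\}.$$
Always $\lambda(A,m)\le1$, and $\lambda(A,m)=0$ if $m<N(A)$.

Let $\Sigma_Q$ be block diagonal with blocks $\Sigma(A_h,\{q_{h,r}\}_r)$. Let $\Gamma$ be diagonal with entry $\tau_j/N_j$ on $\mathcal H_j$. By the addition formula, $f(a,\cdot)$ has coefficient vector $\Gamma\Phi a$, where $\Phi\Phi^\top=\Sigma_Q$. Hence $\hat K$ and $K$ have matrices $\Gamma\Sigma_Q\Gamma$ and $\Gamma^2$ in the basis $Y_A$. The largest $\lambda$ with $\hat K\succeq\lambda K$ is therefore
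$$\lambda=\min_h\lambda(A_h,m/H).\tag{2}$$
We call $\lambda$ the *stability constant*. It does not depend on the values $\tau_j$. The number $\lambda^{-1/2}$ is the smallest bound on $\|a\|$ under which (1) represents the whole unit ball of the reproducing kernel Hilbert space of $K$.

We use two densities. The *local density* of $A$ at an integer scale $w\ge1$ is
$$\rho_w(A)=\max_{j\in\mathbb Z}\frac{|A\cap\{j,j+2,\dots,j+2(w-1)\}|}{w}.$$
For $A\subseteq\{0,\dots,\ell\}$, the *global density* is
$$\bar\rho(A)=\max_{k\in\{\ell-1,\ell\}}\frac{N(A\cap I_k)}{N(I_k)},\qquad I_k=\{0\le j\le k: j\equiv k \bmod 2\}.$$
Both are measured inside one parity class, so the set of even degrees has density one.

## 3 Training the Network by Gradient Descent

We observe $y_i=f^*(x_i)+e_i$ for $i\le n$, where $f^*\in\mathcal H_A$ and $S=\{x_i\}$ is an i.i.d. uniform sample. The noise variables are independent of each other and of all points, and have mean zero and variance $\sigma_0^2$.

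As in the second stage of [1], GD minimizes $\frac1{2n}\sum_i(f(a,x_i)-y_i)^2$ over $a$, starting from $a(0)=0$. We take $\tau_j=N_j$, so that $\Gamma=I$. Write $f_T=f(a(T),\cdot)$ and $\Sigma_S=\Sigma(A,S)$. The following standard computation shows how the stability constant enters.

**Proposition 3.1.** Suppose the eigenvalues of $\Sigma_Q$ and $\Sigma_S$ lie in $[\lambda_0,\Lambda_0]$ with $\lambda_0>0$. With step size $\Lambda_0^{-2}$, every $T\ge0$ satisfies $\|a(T)\|^2\le\|f_T\|^2/\lambda_0$ and
$$\mathbb E_e\|f_T-f^*\|^2\le\frac{\Lambda_0}{\lambda_0}e^{-2T\lambda_0^2/\Lambda_0^2}\|f^*\|^2+\frac{\sigma_0^2N(A)}{\lambda_0n}.$$

## 4 Main Results

**Theorem 4.1 (interleaved heads).** Fix $H\ge1$ and let $\ell\to\infty$. Put $A=\{0,\dots,\ell\}$, $N=N(A)$, and
$$A_h=\{j\in A:\lfloor j/2\rfloor\equiv h\bmod H\}.$$
For every sequence of widths $m$,
$$\lambda\ge\Big(\sqrt{1-1/H}-\sqrt{N/m}\Big)_+^2-o_P(1).$$
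If $N\ll m\ll N\log N$, then $\lambda=1-1/H+o_P(1)$. If $H=1$, then $\lambda=o_P(1)$ whenever $m\ll N\log N$.

The case $H=1$ is the familiar coupon collector effect and is included for contrast. Theorem 4.1 follows from a statement about arbitrary channel sets.

**Theorem 4.2 (arbitrary channels).** Write $N=N(A)$.

(a) For every $A$ with $N\ge2$ and all $m,w\ge1$, with probability at least $1-1/N$,
$$\lambda(A,m)\ge\Big(\sqrt{1-\rho_w(A)}-\sqrt{N/m}\Big)_+^2-C\left(\frac{w\log^4N}{N^{1/(d-1)}}\right)^{1/10}.$$

(b) Let $A\subseteq\{0,\dots,\ell\}$ with $\ell\to\infty$. If $m\ll\ell^{d-1}\log\ell$ and $(1-\bar\rho(A))N/m\to0$, then
$$\lambda(A,m)\le1-\bar\rho(A)+o_P(1).$$

(c) Let $m\ge N\to\infty$. If $\rho_w(A)\to0$ for some $w\ll N^{1/(d-1)}/\log^4N$, then
$$\lambda(A,m)=\big(1-\sqrt{N/m}\big)^2+o_P(1).\tag{3}$$

The value in (3) is the Bai–Yin limit for matrices with independent entries [7]. Since $\rho_w(A)\le|A|/w$, it holds whenever $|A|\ll N^{1/(d-1)}/\log^4N$, and in particular for a single channel.

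As another example, keep each degree up to $\ell$ independently with probability $p\in(0,1)$. Both $\bar\rho(A)$ and $\rho_{\lceil\sqrt\ell\rceil}(A)$ tend to $p$, by Hoeffding's inequality. Hence any width $m\ge cN$ with $c>1/(1-p)$ is stable, and $\lambda(A,m)\to1-p$ for $N\ll m\ll N\log N$. Dropping one percent of the channels at random thus removes the logarithm for the space that remains.

Consecutive degrees behave differently, and for them we find the exact order of the threshold.

**Theorem 4.3 (bands).** Let $A=\{\ell-b+1,\dots,\ell\}$, where $1\le b\le\ell+1$ and $\ell\to\infty$. Let $m\ge N=N(A)$ and $V=b^{d/2}\ell^{(d-2)/2}$.

(a) If $m\gg V\log\ell$, then (3) holds.

(b) If $m\ll V\log\ell$, then $\lambda(A,m)=o_P(1)$.

Here $N\asymp b\ell^{d-2}$. At width $m=cN$ with $c>1$, the transition therefore occurs at $b\asymp\ell/(\log\ell)^{2/(d-2)}$. Bands slightly above this threshold show that the exponent $4$ in Theorem 4.2(a) cannot be lowered below $2/(d-1)$.

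**Corollary 4.4 (training).** Let $N=N(A)\to\infty$ and $\|f^*\|\le1$. Suppose one of the following holds, with $H,\rho,c$ fixed.

1. The heads are those of Theorem 4.1, with $H\ge2$, $m\ge cN$, $c>H/(H-1)$ and $n\ge16N\log N$.
2. There is one head, $\rho_w(A)\le\rho<1$ for some $w\ll N^{1/(d-1)}/\log^4N$, and $m,n\ge cN$ with $c>1/(1-\rho)$.

Run GD with step size $\log^{-2}N$ for $T\ge\log^4n$ steps. With probability tending to one over the directions and the inputs,
$$\mathbb E_e\|f_T-f^*\|^2\lesssim\frac{\sigma_0^2N+1}{n},\qquad \|a(T)\|\lesssim\|f_T\|.$$
The implied constants depend only on $H,\rho,c$.

Table 1 compares what the available methods give for the two-head network. It uses
$$\kappa_4=\sup\Big\{\int f^4\,d\mu: f\in\mathcal H_{A_h},\ \|f\|=1\Big\}.$$
For these heads $\kappa_4\asymp N$, because the function used in the proof of Theorem 4.2(b) has constant energy on a set of measure $O(1/N)$.

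**Table 1.** Width at which each method guarantees $\lambda\ge c>0$ for two interleaved heads.

| Method | I.i.d. directions | Width |
|---|---|---|
| Matrix Chernoff or Bernstein, as in [1, 4, 5] | Yes | $N\log N$ |
| Moment and small-ball bounds [8–11] | Yes | $\kappa_4N\asymp N^2$ at best |
| Gaussian comparison [13] | Yes | at least $\kappa_4\log N\asymp N\log N$ |
| Greedy or adaptive selection [16, 17] | No | $O(N)$, with weights |
| **Theorem 4.1** | **Yes** | $(2+\varepsilon)N$ |

Chafaï and Tikhomirov [12] proved the Bai–Yin law for dependent coordinates under hypotheses that include uniform integrability of the squared marginals. That hypothesis fails for every channel set of unbounded degree, since $\operatorname{Re}(x_1+ix_2)^j$ concentrates near a great circle. Kogan, Nandy and Huang [15] found the spectral edges for polynomial features of fixed degree in growing dimension, which is the opposite regime to ours.

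Tropp's comparison theorem [13], developed further in [14], is the closest general tool. Its error term is of order $\sqrt{\kappa_4\log N/m}$, and it leaves a Gaussian matrix to be analyzed. Even for Wishart matrices it gives a positive bound only when $m>4N$.

## 5 Roadmap of Proofs

### 5.1 Truncated Second Moments

A random vector $X\in\mathbb R^N$ is *isotropic* if $\mathbb EXX^\top=I$. We say that $X$ is *$(M,\rho)$-spread* if
$$\mathbb E\big(\langle X,f\rangle^2-M\big)_+\le\rho\qquad\text{for every unit vector }f.\tag{4}$$
In words, truncating a squared marginal at height $M$ loses at most a fraction $\rho$ of its mean.

Yaskov [11] bounded the smallest eigenvalue in terms of such truncated moments, with sample size of order $MN$. Our applications have $M$ as large as $N/\operatorname{polylog}N$, so the product has to be replaced by a sum.

### 5.2 Detailed Roadmap and Key Results

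The first key result does not involve the sphere.

**Theorem 5.1.** Let $X\in\mathbb R^N$ be isotropic and $(M,\rho)$-spread, with $M\ge1$, $\rho\in[0,1]$ and $\|X\|^2\le B$ almost surely. Let $X_1,\dots,X_m$ be independent copies of $X$, and let $\varepsilon,\delta\in(0,1)$. If
$$m\ge\frac{2M}{\varepsilon^5}\log^2\frac{2N}{\varepsilon\delta},$$
then, with probability at least $1-\delta$,
$$\lambda_{\min}\Big(\frac1m\sum_{i=1}^mX_iX_i^\top\Big)\ge\Big(\sqrt{1-\rho}-\sqrt{B/m}\Big)_+^2-7\varepsilon.$$

For $B=N$ and fixed $\rho<1$, a sample of size $O(N+M\log^2N)$ thus suffices. At least one logarithm is necessary: take $X$ to be a uniformly chosen coordinate vector multiplied by $\sqrt N$.

The second key result is an uncertainty principle that verifies (4).

**Theorem 5.2.** Let $N=N(A)$, $w\ge1$, and $M=C_0N\big(w/N^{1/(d-1)}\big)^{1/2}$, where $C_0\ge1$ is a large enough constant. Every unit $f\in\mathcal H_A$ and every measurable set $E$ satisfy
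$$\int_Ef^2\,d\mu\le\rho_w(A)+M\mu(E).$$
Consequently $Y_A(q)$, with $q\sim\mu$, is $(M,\rho_w(A))$-spread.

Together these theorems give Theorem 4.2(a). The upper bounds come from placing a concentrated function in a hole, or from the Marchenko–Pastur law. For bands we remove the second logarithm by applying Theorem 5.1 to localized subspaces of small dimension.

### 5.3 Proof Strategies and Their Origins

Theorem 5.1 descends from the barrier method of Batson, Spielman and Srivastava [16] and its random versions [8, 11, 12]. Those arguments follow the trace of a resolvent and move a scalar barrier. We follow the whole resolvent and move a matrix barrier. Inconvenient samples are discarded, and the barrier advances only in the directions covered by acceptable samples.

A damping term of size $\rho$ pays for all large jumps. An additional damping of size $\varepsilon$ shows that each vector is unacceptable only a small fraction of the time. To our knowledge this combination is new. The view of a moving resolvent as a martingale appears in [19], and the trace exponential argument is Tropp's [18].

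Theorem 5.2 splits a kernel into a part with small operator norm and a part with small supremum. This follows the pattern of Tomas [20], and its conclusion is of Donoho–Stark type [21]. Theorem 4.3 uses Sogge's inequality [22], Knapp's example, and a quadratic partition of unity of the kind used for Schrödinger operators.

## 6 Conclusion

The choice of channels changes the number of random neurons needed per harmonic. Two interleaved heads realize the kernel of a one-head network stably at linear width, and the limiting stability constant $1-1/H$ measures the benefit of $H$ heads.

Our main estimates concern the lower inequality $\hat K\succeq\lambda K$. For the upper inequality we use only the usual logarithmic bound. We do not know whether $\log^2$ can be replaced by $\log$ in Theorem 5.1, or whether $(1+\varepsilon)N$ neurons already suffice for two heads.

## Appendix A. Mathematical Tools

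Let $\Sigma=m^{-1}\sum_iX_iX_i^\top$, where the $X_i\in\mathbb R^N$ are i.i.d. and isotropic, with $\|X_i\|^2\le B$. The matrix Chernoff inequalities [18, Theorem 1.1] give
$$\Pr[\lambda_{\min}(\Sigma)\le\tfrac12]\le Ne^{-m/(8B)},\qquad \Pr[\|\Sigma\|\ge z]\le N(e/z)^{zm/B}\quad(z\ge e).\tag{5}$$
For a fixed symmetric matrix $F$ and a bounded random symmetric matrix $Z$, Lieb's concavity theorem gives [18, Corollary 3.3]
$$\mathbb E\operatorname{tr}e^{F+Z}\le\operatorname{tr}\exp\big(F+\log\mathbb Ee^Z\big).\tag{6}$$
We also use the operator convexity of the inverse on positive definite matrices, and the maximal inequality for nonnegative supermartingales.

**Lemma A.1.** Let $q\in(1,2]$, and suppose $\mathbb E|\langle X_1,f\rangle|^{2q}\le(m/\omega)^{q-1}$ for all unit $f$. For every $\varepsilon>0$ there is $c(q,\varepsilon)>0$ such that
$$\Pr[\lambda_{\min}(\Sigma)\le\mathbb E\lambda_{\min}(\Sigma)-\varepsilon]\le e^{-c(q,\varepsilon)\omega}.$$

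*Proof.* Put $Z=-\lambda_{\min}(\Sigma)$, and let $f$ be a corresponding unit eigenvector. Let $Z_i'$ be the value of $Z$ after $X_i$ is replaced by an independent copy $X_i'$. Then $(Z-Z_i')_+\le\langle X_i',f\rangle^2/m$.

The symmetrized modified logarithmic Sobolev inequality [23, Theorem 6.15] states that, for $s>0$,
$$\operatorname{Ent}(e^{sZ})\le\sum_i\mathbb E\big[e^{sZ}\psi(s(Z-Z_i')_+)\big],\qquad\psi(y)=y(1-e^{-y}).$$
Since $\psi(y)\le y^q$, the right side is at most $s^q\omega^{1-q}\,\mathbb Ee^{sZ}$. The derivative of $s^{-1}\log\mathbb Ee^{sZ}$ equals $\operatorname{Ent}(e^{sZ})/(s^2\mathbb Ee^{sZ})$. Integration gives
$$\log\mathbb Ee^{s(Z-\mathbb EZ)}\le s^q\omega^{1-q}/(q-1).$$
Apply Markov's inequality with $s$ a small multiple of $\omega$. ∎

## Appendix B. Background on Harmonic Analysis on Spheres

The dimensions $N_j\asymp(j+1)^{d-2}$ are nondecreasing in $j$. The projection onto $\mathcal H_j$ has kernel $N_jP_j(\langle x,y\rangle)$. Therefore $\|Y_A(x)\|^2=N(A)$, and $f^2\le N(A)$ for every unit $f\in\mathcal H_A$. On $\mathcal H_j$ we have $-\Delta=j(j+d-2)$. Multiplication by a linear function maps $\mathcal H_j$ into $\mathcal H_{j-1}\oplus\mathcal H_{j+1}$.

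We need the classical bound [24, Theorem 7.32.2]
$$|P_j^{(D)}(\cos\theta)|\le\min\big\{1,\ C_D((j+1)\sin\theta)^{-(D-2)/2}\big\}\qquad(D\ge3).\tag{7}$$
We also need two identities [25, (18.9.7) and (18.9.8)], written in our normalization:
$$P_j(t)-P_{j+2}(t)=\frac{2j+d}{d-1}(1-t^2)P_j^{(d+2)}(t),\qquad\sum_{j\in I_k}N_jP_j=N(I_k)P_k^{(d+2)}.\tag{8}$$

**Lemma B.1.** For all integers $j,s\ge0$, we have $\sup_{[-1,1]}|P_j-P_{j+2s}|\le C\sqrt{s/(j+1)}$.

*Proof.* Evaluate at $\cos\theta$. Since $d\ge3$, (7) gives
$$|P_j|\le C((j+1)\sin\theta)^{-1/2},\qquad |P_j^{(d+2)}|\le C((j+1)\sin\theta)^{-3/2}.$$
The first inequality bounds the difference by $C((j+1)\sin\theta)^{-1/2}$. The second, together with (8) and telescoping, bounds it by $Cs(\sin\theta/(j+1))^{1/2}$. Take the geometric mean of these two bounds. ∎

For $k\ge1$, $y\in\mathbb S^{d-1}$ and $r>0$, define
$$g_{k,y}(x)=\sqrt{N(I_k)}\,P_k^{(d+2)}(\langle x,y\rangle),\qquad E(y,r)=\{x:\min(\|x-y\|,\|x+y\|)\le r\}.$$

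**Lemma B.2.** We have $\|g_{k,y}\|=1$ and $\|\Pi_Ag_{k,y}\|^2=N(A\cap I_k)/N(I_k)$. Moreover,
$$\mu(E(y,r))\le Cr^{d-1},\qquad\int_{E(y,r)^c}g_{k,y}^2\,d\mu\le\frac C{kr}.$$

*Proof.* The two norms follow from (8) and $\|P_j(\langle\cdot,y\rangle)\|^2=1/N_j$. The angle to $y$ has density proportional to $\sin^{d-2}\theta$, which gives the measure bound. By (7) with $D=d+2$, the last integral is at most $Ck^{d-1}k^{-d}\int_r^\infty\theta^{-2}\,d\theta$. ∎

## Appendix C. Detailed Proofs

### C.1 Proofs of Theorems 4.1 and 4.2 and of the Training Bounds

These proofs use Theorems 5.1 and 5.2, proved in Section C.2, and two lemmas proved in Section C.3.

**Proof of Theorem 4.2(a).** We may assume $m\ge N$, since otherwise the bound is negative. Take $M$ from Theorem 5.2, and put $B=N$, $\delta=1/N$ and
$$\varepsilon=C_1\big(w\log^4N/N^{1/(d-1)}\big)^{1/10}.$$
For large $C_1$ we have $\varepsilon\ge1/N$, and we may assume $\varepsilon<1$. Then $\log(2N/(\varepsilon\delta))\le4\log N$. The sample size required by Theorem 5.1 is thus at most $32C_0C_1^{-5}N$, which is at most $N$ for large $C_1$. That theorem gives the claim. ∎

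**Proof of Theorem 4.2(b).** We may assume $m\ge N$. Let $k$ attain the maximum in $\bar\rho=\bar\rho(A)$, fix $y$, and put $f=\Pi_Ag_{k,y}/\sqrt{\bar\rho}$. This is a unit vector in $\mathcal H_A$.

Choose $R\to\infty$ so slowly that $R\le\log\ell$ and $m(R/\ell)^{d-1}\ll\log\ell$. Put $E=E(y,R/\ell)$. By Lemma B.2,
$$\sqrt{\bar\rho}=\langle f,g_{k,y}\rangle\le\|f1_E\|+CR^{-1/2}.$$
Hence $\int_{E^c}f^2\,d\mu\le1-\bar\rho+o(1)$.

Moving $y$ along a great circle gives at least $c\ell/R$ disjoint rotated copies of $E$. Also $(1-\mu(E))^m=\ell^{-o(1)}$. Lemma C.1 now gives the claim. ∎

**Proof of Theorem 4.2(c).** The lower bound is part (a). For unit $f\in\mathcal H_A$, Theorem 5.2 gives
$$\int f^4\,d\mu\le M+N\int(f^2-M)_+\,d\mu\le M+N\rho_w(A)=o(N).$$
Lemma C.2 supplies the upper bound. ∎

**Proof of Theorem 4.1.** Any $H$ consecutive degrees of one parity include at most one element of $A_h$. Thus $\rho_H(A_h)\le1/H$. Since $N_j$ is nondecreasing,
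$$N(A_h\cap I_k)=N(I_k)/H+O(\ell^{d-2})\qquad(k=\ell-1,\ell).$$
It follows that $N(A_h)=(1+o(1))N/H$ and $\bar\rho(A_h)\to1/H$.

Apply Theorem 4.2(a) with $w=H$ and width $m/H$ to each head, and use (2). This proves the lower bound. Since $N\asymp\ell^{d-1}$, Theorem 4.2(b) proves both upper bounds. ∎

**Proof of Proposition 3.1.** Let $\beta(t)=\Phi a(t)$, let $\beta^*$ be the coefficient vector of $f^*$, and let $\hat\beta$ be the least squares solution. With step size $\eta$, GD reads
$$\beta(t+1)=\beta(t)-\eta\Sigma_Q\Sigma_S(\beta(t)-\hat\beta).$$
The matrix $W=I-\eta\Sigma_S^{1/2}\Sigma_Q\Sigma_S^{1/2}$ has spectrum in $[0,1-\lambda_0^2/\Lambda_0^2]$. Solving the recursion gives
$$\Sigma_S^{1/2}(\beta(T)-\beta^*)=-W^T\Sigma_S^{1/2}\beta^*+(I-W^T)\Sigma_S^{1/2}(\hat\beta-\beta^*),$$
where $W^T$ is the $T$-th power. The vector $\Sigma_S^{1/2}(\hat\beta-\beta^*)$ is centered with covariance $\sigma_0^2I/n$. This proves the risk bound.

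The iterates $a(t)$ lie in the range of $\Phi^\top$. Hence $\|a(T)\|^2=\beta(T)^\top\Sigma_Q^{-1}\beta(T)\le\|f_T\|^2/\lambda_0$. ∎

**Proof of Corollary 4.4.** By (5), the largest eigenvalues of $\Sigma_Q$ and $\Sigma_S$ are at most $\log N$ with probability tending to one. The smallest eigenvalues are bounded below by a positive constant. In case 1 this follows from Theorem 4.1 and (5), and in case 2 from Theorem 4.2(a). Apply Proposition 3.1 with $\Lambda_0=\log N$. ∎

### C.2 Proofs of the Results in Section 5.2

**Proof of Theorem 5.1.** Put $\kappa=1-\rho$ and $\gamma=B/m$. The claim is trivial unless $\gamma<\kappa$ and
$$\kappa(1-r)^2>7\varepsilon,\qquad\text{where } r=\sqrt{\gamma/\kappa}.$$
We assume this. In particular $\varepsilon<1/7$, $r+7\varepsilon<1$ and $\rho+\varepsilon<1$.

Let $u_i=X_i/\sqrt m$ have law $\pi$, and put $\Sigma=\sum_iu_iu_i^\top$ and $\nu=M/m$. The hypotheses become $\|u_i\|^2\le\gamma$ and
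$$m\int xx^\top d\pi(x)=I,\qquad m\int\big(\langle x,f\rangle^2-\nu\|f\|^2\big)_+d\pi(x)\le\rho\|f\|^2.\tag{9}$$
Set
$$t=\log\frac{2N}{\varepsilon\delta}>2,\qquad\Lambda=\frac{2t}{\varepsilon^3},\qquad\theta=\frac t\varepsilon.$$
The assumption on $m$, together with $\nu\ge1/m$, gives
$$\theta\nu\Lambda\le\varepsilon,\qquad\frac{2\Lambda}{\varepsilon m}\le\varepsilon.\tag{10}$$

*The process.* Start from $R_0=(\kappa r+\varepsilon)^{-1}I$. Given $R_k$, define
$$G_k=\{x: x^\top R_kx\le r+\varepsilon,\ \|R_kx\|^2\le2/\varepsilon^2\},$$
$$C_k=m\int_{G_k}xx^\top d\pi(x),\qquad D_k=C_k-(\rho+\varepsilon)I.$$
Then $0\preceq C_k\preceq I$ and $\|D_k\|\le1$. Put
$$v_{k+1}=1_{\{u_{k+1}\in G_k\}}R_ku_{k+1},\qquad R_{k+1}=R_k-v_{k+1}v_{k+1}^\top+\frac1mR_kD_kR_k.$$
Stop at time $k_*$, the first $k$ for which $\|R_k\|>\Lambda$ or $k=m$. Write $\mathbb E_k$ for expectation given $u_1,\dots,u_k$. By construction,
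$$\mathbb E_k\,v_{k+1}v_{k+1}^\top=\frac1mR_kC_kR_k.\tag{11}$$

*Step 1: the inverse.* We show by induction that, for $k<k_*$, the matrix $R_{k+1}$ is positive definite and
$$R_{k+1}^{-1}\preceq R_k^{-1}+\frac{u_{k+1}u_{k+1}^\top}{1-r-2\varepsilon}-\frac{D_k}m+\frac\varepsilon mI.\tag{12}$$
Dropping indices, write $R_{k+1}=(1-\varepsilon)R'+\varepsilon R''$, where
$$R'=R-\frac{vv^\top}{1-\varepsilon},\qquad R''=R+\frac{RDR}{\varepsilon m}.$$
If $u\notin G_k$, then $R'=R$. Otherwise $u^\top Ru\le r+\varepsilon<1-\varepsilon$, so $R'\succ0$, and the Sherman–Morrison formula gives
$$(R')^{-1}=R^{-1}+\frac{uu^\top}{1-\varepsilon-u^\top Ru}.$$

Next, $R''=R^{1/2}(I+F)R^{1/2}$ with $F=R^{1/2}DR^{1/2}/(\varepsilon m)$. By (10), $\|F\|\le1/2$. Hence $R''\succ0$ and $(I+F)^{-1}\preceq I-F+2F^2$, so
$$(R'')^{-1}\preceq R^{-1}-\frac D{\varepsilon m}+\frac{2\Lambda}{\varepsilon^2m^2}I.$$
Operator convexity of the inverse and (10) now prove (12).

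*Step 2: the process rarely stops early.* Let $\beta=\varepsilon^3$. Since $\|v_{k+1}\|^2\le2/\varepsilon^2$,
$$e^{-\beta v_{k+1}v_{k+1}^\top}\preceq I-\beta(1-\varepsilon)v_{k+1}v_{k+1}^\top.$$
Use (6), (11) and $\log Z\preceq Z-I$. For $k<k_*$ we obtain
$$\mathbb E_k\operatorname{tr}e^{\beta R_{k+1}}\le\operatorname{tr}\exp\Big(\beta R_k+\frac\beta mR_k\big(\varepsilon C_k-(\rho+\varepsilon)I\big)R_k\Big)\le\operatorname{tr}e^{\beta R_k}.$$
Since $\|R_0\|\le1/\varepsilon$, the maximal inequality yields
$$\Pr[\|R_{k_*}\|>\Lambda]\le Ne^{\varepsilon^2-2t}\le\delta/2.\tag{13}$$

*Step 3: a fixed test vector.* Fix $x$ with $\|x\|^2\le\gamma$, and put
$$h_k=\|R_kx\|^2,\qquad Z_k=x^\top R_kx+\frac\varepsilon{2m}\sum_{i<k}h_i.$$
Then $Z_0\le\gamma/(\kappa r)=r$. Call $x$ *bad* if $Z_k>r+\varepsilon$ for some $k\le k_*$.

For $k<k_*$, let $\xi=\langle v_{k+1},x\rangle^2$ and $\zeta=\min(\xi,\nu h_k)$. Since $\xi\le\langle u_{k+1},R_kx\rangle^2$, (9) gives
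$$\mathbb E_k(\xi-\zeta)\le\frac{\rho h_k}m,\qquad\mathbb E_k\zeta^2\le\frac{\nu h_k^2}m.$$
By (11),
$$Z_{k+1}-Z_k=\mathbb E_k\xi-\xi-\Big(\rho+\frac\varepsilon2\Big)\frac{h_k}m\le\mathbb E_k\zeta-\zeta-\frac{\varepsilon h_k}{2m}.$$

As long as $Z_k\le r+\varepsilon<1$, we have $h_k\le\Lambda\,x^\top R_kx\le\Lambda$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$, together with (10), then gives
$$\mathbb E_ke^{\theta(\mathbb E_k\zeta-\zeta)}\le\exp\Big(\frac{\theta^2\nu\Lambda h_k}{2m}\Big)\le\exp\Big(\frac{\theta\varepsilon h_k}{2m}\Big).$$
Thus $e^{\theta Z_k}$ is a supermartingale when stopped at $k_*$ or at the first time that $Z_k>r+\varepsilon$. Therefore
$$\Pr[x\text{ is bad}]\le e^{-\theta\varepsilon}=e^{-t}.$$

Let $\mathcal B$ be the random set of bad vectors. By Fubini's theorem, $m\int_{\mathcal B}\|x\|^2d\pi$ has mean at most $Ne^{-t}=\varepsilon\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$,
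$$m\int_{\mathcal B}xx^\top d\pi(x)\preceq\varepsilon I.\tag{14}$$

*Step 4: conclusion.* By (13), with probability at least $1-\delta$ both $k_*=m$ and (14) hold. We work on this event.

If $\|x\|^2\le\gamma$ and $x\notin\mathcal B$, then $x^\top R_kx\le r+\varepsilon$ for every $k$, and $m^{-1}\sum_{k<m}h_k\le2/\varepsilon$. So $h_k>2/\varepsilon^2$ for at most $\varepsilon m$ indices, and $x\in G_k$ for all other $k<m$. Integrating over $x$ gives
$$\frac1m\sum_{k<m}C_k\succeq(1-\varepsilon)\,m\int_{\mathcal B^c}xx^\top d\pi(x)\succeq(1-2\varepsilon)I.$$
Now sum (12) over $k<m$:
$$0\prec R_m^{-1}\preceq(\kappa r+\varepsilon)I+\frac\Sigma{1-r-2\varepsilon}-(\kappa-3\varepsilon)I+\varepsilon I.$$
It follows that
$$\lambda_{\min}(\Sigma)\ge(1-r-2\varepsilon)\big(\kappa(1-r)-5\varepsilon\big)\ge\kappa(1-r)^2-7\varepsilon.$$
Finally, $\kappa(1-r)^2=(\sqrt\kappa-\sqrt\gamma)^2$. ∎

**Proof of Theorem 5.2.** Split the kernel of $\Pi_A$ as $K_1+K_2$, where
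$$K_1=\frac1w\sum_{s=0}^{w-1}\sum_{j\in A}N_jP_{j+2s},\qquad K_2=\frac1w\sum_{s=0}^{w-1}\sum_{j\in A}N_j(P_j-P_{j+2s}).$$
The integral operator of $K_1$ acts on $\mathcal H_i$ as the scalar
$$\frac1w\sum_{0\le s<w:\ i-2s\in A}\frac{N_{i-2s}}{N_i}\le\rho_w(A).$$
Put $L=N^{1/(d-1)}$. Apply Lemma B.1, and separate the degrees with $j+1\le L$ from the others:
$$\sup|K_2|\le C\sqrt w\sum_{j\in A}\frac{N_j}{\sqrt{j+1}}\le C\sqrt w\Big(L^{d-3/2}+\frac N{\sqrt L}\Big)\le M.$$

Let $g=f1_E$. By the Cauchy–Schwarz inequality,
$$\|g\|^4=\langle g,f\rangle^2\le\langle g,\Pi_Ag\rangle\le\rho_w(A)\|g\|^2+M\|g\|_{L^1}^2\le\big(\rho_w(A)+M\mu(E)\big)\|g\|^2.$$
This proves the first claim. Taking $E=\{f^2>M\}$ proves the second. ∎

### C.3 Lemmas Used for the Upper Bounds

**Lemma C.1.** Suppose $E$ has measure $v<1/2$ and admits $J$ pairwise disjoint rotated copies. Let $f\in\mathcal H_A$ be a unit vector, and put $\alpha=(1-v)^{-1}\int_{E^c}f^2\,d\mu$. For every $\varepsilon>0$,
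$$\Pr[\lambda(A,m)>\alpha+\varepsilon]\le\frac4{J(1-v)^m}+\frac{2\alpha N(A)}{m\varepsilon^2}.$$

*Proof.* Let $(E_i,f_i)$ be the rotated copies of $(E,f)$. Let $Z$ count the sets $E_i$ that contain no point of $Q$. Then $\mathbb EZ=J(1-v)^m$. Also $\operatorname{Var}Z\le\mathbb EZ$, because $1-2v\le(1-v)^2$. Hence $\Pr[Z\le\mathbb EZ/2]\le4/\mathbb EZ$.

Given that $E_i$ is empty, $\|f_i\|_Q^2$ has mean $\alpha$ and variance at most $\alpha N(A)/m$. Let $Z'$ count the empty $E_i$ for which $\|f_i\|_Q^2>\alpha+\varepsilon$. By the inequalities of Chebyshev and Markov,
$$\Pr[Z'\ge\mathbb EZ/2]\le\frac{2\alpha N(A)}{m\varepsilon^2}.$$
If $Z'<Z$, some $f_i$ satisfies $\|f_i\|_Q^2\le\alpha+\varepsilon$. ∎

The next lemma is the usual resolvent proof of the Marchenko–Pastur law [26], shortened by rotation invariance.

**Lemma C.2.** Let $m\ge N=N(A)\to\infty$. Suppose that $\int f^4\,d\mu\le\kappa_4=o(m)$ for all unit $f\in\mathcal H_A$. Then $\lambda(A,m)\le(1-\sqrt{N/m})^2+o_P(1)$.

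*Proof.* Pass to a subsequence on which $N/m\to\gamma$. If $\gamma=0$, use $\lambda(A,m)\le1$. Otherwise put $u_i=Y_A(q_i)/\sqrt m$ and $\Sigma=\sum_iu_iu_i^\top$. Fix $z>0$ and let $G=(\Sigma+zI)^{-1}$. Subscripts on $G$ indicate omitted samples.

Put $\xi=u_1^\top G_1u_1$. By rotation invariance, $\mathbb E[\xi\mid q_1]$ is constant, so it equals $\mathbb E\operatorname{tr}G_1/m$. The Efron–Stein inequality and the Sherman–Morrison formula give
$$\operatorname{Var}(\xi\mid q_1)\le\sum_{i\ge2}\mathbb E\big[(u_1^\top G_{1i}u_i)^4\mid q_1\big]\le\frac{\kappa_4}{mz^4}\to0.$$
Also $N-z\,\mathbb E\operatorname{tr}G=m\,\mathbb E[\xi/(1+\xi)]$ and $|\operatorname{tr}G-\operatorname{tr}G_1|\le1/z$. Therefore $s=\mathbb E\operatorname{tr}G/N$ satisfies
$$1-zs=\frac s{1+\gamma s}+o(1).$$
The unique positive solution of the limiting equation is the Stieltjes transform at $-z$ of the Marchenko–Pastur law with ratio $\gamma$.

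Efron–Stein also gives $\operatorname{Var}(\operatorname{tr}G/N)\le m/(Nz)^2\to0$. So the spectral distribution of $\Sigma$ converges in probability to that law, whose support begins at $(1-\sqrt\gamma)^2$. ∎

## Appendix D. Proofs for Bands of Channels

**Proof of Theorem 4.3(a).** If $b\le\sqrt\ell$, then $b/N^{1/(d-1)}\lesssim\ell^{-1/4}$, and Theorem 4.2(c) applies. By passing to subsequences, we may assume $b>\sqrt\ell$.

Put $k=\lceil b/\log\ell\rceil$. Let $A'$ consist of the degrees within distance $k$ of $A$. Then $N'=N(A')=(1+o(1))N$.

*Moments.* Let $p=2d/(d-2)$. Sogge's inequality [22] states that $\|f_j\|_{L^p}\le C(j+1)^{1/p}\|f_j\|$ for $f_j\in\mathcal H_j$. By the triangle and Cauchy–Schwarz inequalities, every unit $f\in\mathcal H_{A'}$ satisfies
$$\int|f|^p\,d\mu\le C\ell b^{p/2}\le(C_2V)^{p/2-1}$$
for some constant $C_2\ge1$. Put $q=\min(2,p/2)$ and $\omega=m/(C_2V)$. Jensen's inequality for the probability measure $f^2d\mu$ gives
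$$\int|f|^{2q}\,d\mu\le(m/\omega)^{q-1}.\tag{15}$$
By assumption $\omega\gg\log\ell$. Since $m\ge N$, we also have $\omega\gtrsim(\ell/b)^{1/2}$. Hence $\ell/k\lesssim\omega^3$.

For unit $f\in\mathcal H_A$, (15) gives $\int f^4\,d\mu\le N^{2-q}(m/\omega)^{q-1}=o(m)$. So Lemma C.2 proves the upper bound in (3).

*Local spaces.* Put $r=\omega^2/k$, and choose an $r$-net of the sphere with at most $(3\ell)^d$ points. For a net point $z$, consider the operator $\Pi_{A'}1_{E(z,2r)}\Pi_{A'}$ on $\mathcal H_{A'}$. Let $\mathcal V_z$ be the span of its eigenvectors with eigenvalue at least $1/2$. The operator has trace $N'\mu(E(z,2r))$, so
$$\dim\mathcal V_z\lesssim(\ell r)^{d-1}\lesssim\omega^{5d}.$$
By the definition of $\mathcal V_z$, every $g\in\mathcal H_{A'}$ satisfies
$$\operatorname{dist}(g,\mathcal V_z)^2\le2\int_{E(z,2r)^c}g^2\,d\mu.\tag{16}$$

Let $\lambda_z$ be the minimum of $\|g\|_Q^2$ over unit $g\in\mathcal V_z$. An orthonormal basis of $\mathcal V_z$, evaluated at a uniform point, is an isotropic vector of squared norm at most $N'$. By (15) it is $(m/\sqrt\omega,\ \omega^{-(q-1)/2})$-spread. Since $\sqrt\omega\gg\log^2\omega$, Theorem 5.1 gives
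$$\mathbb E\lambda_z\ge(1-\sqrt{N/m})^2-o(1),$$
uniformly in $z$. Lemma A.1 and a union bound over the net, using $\omega\gg\log\ell$, then give
$$\lambda_{\rm loc}:=\min_z\lambda_z\ge(1-\sqrt{N/m})^2-o_P(1).$$
By (5), with probability tending to one we also have $\|g\|_Q^2\le\omega\|g\|^2$ for all $g\in\mathcal H_{A'}$.

*Gluing.* Let $f\in\mathcal H_A$ be a unit vector. For each $y$, the product $fg_{k,y}$ belongs to $\mathcal H_{A'}$. Write $fg_{k,y}=f_y+e_y$, where $f_y$ is the projection onto $\mathcal V_z$ for a net point $z$ nearest to $y$.

Since $g_{k,y}(x)$ is symmetric in $x$ and $y$, we have $\int g_{k,y}(x)^2\,d\mu(y)=1$ for every $x$. Also $E(y,r)\subseteq E(z,2r)$. Thus (16), Fubini's theorem and Lemma B.2 give
$$\int\|e_y\|^2\,d\mu(y)\le\frac C{kr}=\frac C{\omega^2},\qquad\int\|f_y\|^2\,d\mu(y)\ge1-\frac C{\omega^2}.$$
By the triangle inequality,
$$\|f\|_Q=\Big(\int\|fg_{k,y}\|_Q^2\,d\mu(y)\Big)^{1/2}\ge\sqrt{\lambda_{\rm loc}(1-C/\omega^2)}-\sqrt{C/\omega}.$$
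This bound is uniform in $f$ and proves the lower bound in (3). ∎

**Proof of Theorem 4.3(b).** The relations $N\le m\ll V\log\ell$ force $b\ge\ell/\log^2\ell$ for large $\ell$. Choose $R\to\infty$ so slowly that $R\le\log\ell$ and $mR^{d/2}\ll V\log\ell$.

Use the coordinates
$$x=\big(\sqrt{1-\|z\|^2}\cos\varphi,\ \sqrt{1-\|z\|^2}\sin\varphi,\ z\big),\qquad z\in\mathbb R^{d-2},\ \|z\|<1.$$
In these coordinates $\mu$ is proportional to $d\varphi\,dz$, and
$$\Delta=\frac{\partial_\varphi^2}{1-\|z\|^2}+\Delta_z-\sum_{i,i'}z_iz_{i'}\partial_i\partial_{i'}-(d-1)\,z\cdot\nabla_z.$$
Fix a nonzero smooth function $\chi$ supported in $[-1,1]$. Put $j_0=\ell-(b-1)/2$ and
$$g=e^{\mathrm ij_0\varphi}\,\chi(b\varphi/R)\prod_{i=1}^{d-2}\chi\big(z_i\sqrt{b\ell/R}\big).$$
The support of $g$ lies in a tube $E$ with $\mu(E)\asymp R^{d/2}/V$.

Derivatives that fall on the cutoffs contribute $O(b\ell/R)\|g\|$ to $(\Delta+j_0^2)g$. The remaining term, $j_0^2\|z\|^2g/(1-\|z\|^2)$, contributes $O(\ell R/b)\|g\|$. Hence
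$$\|(\Delta+j_0^2)g\|=o(b\ell)\|g\|.$$
Every degree $j\notin A$ satisfies $|j-j_0|\ge b/2$, so
$$|j(j+d-2)-j_0^2|\ge(b/2-d)(j+j_0)\gtrsim b\ell.$$
It follows that $\|g-\Pi_Ag\|=o(\|g\|)$.

Take whichever of the real and imaginary parts of $\Pi_Ag$ has the larger norm, and normalize it. This gives a unit $f\in\mathcal H_A$ with $\int_{E^c}f^2\,d\mu=o(1)$. Rotation in $\varphi$ gives $\lfloor b/R\rfloor\ge\sqrt\ell$ disjoint copies of $E$, while $(1-\mu(E))^m=\ell^{-o(1)}$. Lemma C.1 completes the proof. ∎
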